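\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\TT}{\textsc{Turning Tiles}}
\newcommand{\sig}{\operatorname{sig}}

\title{\textsc{Turning Tiles} on a strip is universal\\ with two tokens but not with one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ruleset is universal if its positions take all values of short games under normal play. \TT{} is known to be universal with a single token when the board may grow in both directions. We ask whether it remains universal when the number of rows is fixed, and show that the answer depends on the number of tokens. With two tokens, a constant number of rows is enough for every value. With one token, no fixed number of rows is enough: we give an explicit sequence of all-small games of which each strip realizes only finitely many.
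\end{abstract}

\section{Introduction}

A basic question about a combinatorial ruleset is which game values its positions take. The ruleset is \emph{universal} if it takes all of them. Carvalho and Santos~\cite{CS} found the first example, \textsc{Generalized Konane}. Suetsugu proved that \TT{} is universal, even with one token~\cite{S22}, and deduced the same for \textsc{Go on Lattice} and \textsc{Beyond the Door}~\cite{S23}. Clow and McKay~\cite{CM} added \textsc{Digraph Placement}. Yoshiwatari, Kiya, Suetsugu, Hanaka and Ono~\cite{Y} asked how universality is related to computational complexity, and proved that \TT{} is PSPACE-complete.

Both results on \TT{} use the whole plane. The universality proof arranges the boards of the options inside a larger board, and the hardness proof draws a planar graph. In both, one token suffices and further tokens add nothing. Board games, however, are often studied on \emph{strips}, which have a fixed number of rows and any number of columns. Is \TT{} universal on a strip?

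We answer this question for every number of tokens. There is a strip on which two tokens realize every value (Theorem~\ref{thm:two}). The second token only contributes an integer, so one token on a strip realizes every value up to an integer. This integer cannot be dispensed with: on no strip does one token realize every value (Theorem~\ref{thm:one}). The same two statements hold for \textsc{Go on Lattice} and \textsc{Beyond the Door}. To our knowledge, neither statement was known for any of these rulesets.

Several ingredients come from earlier work. Forcing a reply by threatening to enter a large region of one color is the method of~\cite{S22}, which follows~\cite{CS}. Our merging gadgets adapt the gadget for indegree two in~\cite{Y}. Reading the past by running into the token's trail is standard for \textsc{Generalized Geography}~\cite{LS}. For the negative result, the closest work is Bodlaender's linear-time algorithm for \textsc{Generalized Geography} on graphs of bounded treewidth~\cite{B}. A finite-state argument of that kind concerns the winner and does not by itself limit the values, as Theorem~\ref{thm:two} illustrates. We construct an infinite family of games such that comparison with all of its members at once is still a finite-state property.

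\medskip

We recall the rules. The board of \TT{} is a rectangle of tiles, each of which is blue, red or black. Blue and red tiles are called \emph{face-up}. Tokens stand on black tiles. Left moves by sliding one token horizontally or vertically over one or more consecutive blue tiles, stopping wherever she likes. Right does the same over red tiles. Every tile that the token enters is turned and becomes black. A player without a move loses.

\section{Preliminaries}

All games are short and are played under the normal play convention; see~\cite{Siegel} for the standard theory. We constantly use the rule
\begin{equation}\label{eq:le}
X\le Y \iff \text{there is no } X^L\ge Y \text{ and no } Y^R\le X .
\end{equation}
A game born by day $b$ lies between $-b$ and $b$. If $K$ is not equal to an integer, then both players have options in $K$, and $K-N=\{K^L-N\mid K^R-N\}$ for every integer $N$.

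Given a positive integer $M$, we call a game $T$ a \emph{test} if $T$ and all of its options lie between $-M$ and $0$. The integers $0,-1,\dots,-M$ in canonical form are tests.

\begin{lemma}\label{lem:threat}
Let $X$ be a game and $T$ a test.
\begin{enumerate}
\item[(a)] If some $X^R\le -M$, then $X\not\ge T$, and $X\not\le T$ holds exactly when some $X^L\ge T$.
\item[(b)] If some $X^L\ge 0$, then $X\not\le T$, and $X\ge T$ holds exactly when no $X^R\le T$.
\item[(c)] If $X$ has no Left option, then $X\le0$. If moreover some $X^R\le -m$ for an integer $m\ge0$, then $X\le -m-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the given option is at most $T$ and at most every $T^R$. Hence $X\not\ge T$ and $X\not\ge T^R$, and \eqref{eq:le} gives the rest. Part (b) is symmetric. Part (c) follows from \eqref{eq:le} and $-m-1=\{\,\mid -m\}$.
\end{proof}

\section{Universality on a strip with two tokens}

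\begin{theorem}\label{thm:two}
There is a constant $w_0$ with the following property. For every game $G$ and every sufficiently large integer $N$, some one-token position of \TT{} with $w_0$ rows has value $G-N$. Consequently, every game is the value of a two-token position with $w_0+2$ rows.
\end{theorem}

The second statement follows from the first. Add a black row, and then a row containing a new token, $N$ blue tiles next to it, and otherwise black tiles. The two tokens do not interact, and the new one has value $N$.

We outline the proof of the first statement. The vertices of the game tree are placed side by side, and all of its edges share a single lane. Left steers the token along the lane, so she must be prevented from leaving it at a wrong vertex. For this purpose Right may challenge her. A challenge gives Right a number of free moves, which is the sum of a term chosen at the place of the challenge and a term read from the token's trail. The sum exceeds $N$ exactly when Left has cheated. Since the positions of the tree have values near $-N$, the challenge pays in precisely that case.

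\paragraph{The board}
Let $M\ge16$ be an integer, to be fixed later. Take a coarse grid whose cells are $20$ tiles high and $10M$ tiles wide. We place gadgets at some vertices of this grid and join them by disjoint \emph{wires}, which are straight lines of blue tiles along grid lines. A wire may also have a loose end. All other tiles are red, and we leave a margin of one cell around the construction.

The gadgets are shown in Figure~\ref{fig:gadgets}, and may be rotated and reflected. Their wires are directed. As drawn, the western wire is the input and the other wires are outputs, except that in the merge and the red merge the eastern wire is a second input. The OR gadget and the merge differ only in this respect. A toll of length $\ell$, where $1\le\ell\le M$, has $\ell$ red tiles between \texttt{P} and \texttt{s}, and is always placed horizontally. We require each input wire of a merge to begin at a bend or at a loose end.

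\begin{figure}[htbp]
\begin{verbatim}
    bend          AND        OR, merge     blue node     red node
  . . # . .    . . # . .     . . # . .     . . B . .     . # B . .
  . # + # .    . # + # .     . # + # .     . . B . .     # + B . .
  B B P # .    B B P s B     B B P B B     B B X # .     B P x # .
  . . s . .    . . s . .     . . s . .     . . s . .     . # s . .
  . . B . .    . . B . .     . . B . .     . . B . .     . . B . .

    goal        toll of length 3         red merge
  . . . . .     . . # . . . . .        . # # . # # .
  . . # . .     . # + # # # . .        B P . s . P B
  B B + # .     B B P . . . s B        # + + P + + #
  . . # . .     . . # # # # . .        . # + . # # .
  . . . . .     . . . . . . . .        . . # s . . .
                                       . . . B . . .
\end{verbatim}
\caption{The gadgets. The tiles \texttt{B} (wire tiles), \texttt{P}, \texttt{X} and \texttt{+} are blue. The tiles \texttt{s}, \texttt{x} and the dots are red. The tiles \texttt{\#} are black.}
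\label{fig:gadgets}
\end{figure}

A play is \emph{regular} if the token follows wires in their direction and crosses each gadget from an input to an output along the two axes of the gadget. All positions below arise by regular play, possibly followed by the deviation under discussion.

\paragraph{Threats}
Whenever the token stands on a tile \texttt{P}, Left can move it to a tile \texttt{+} that has no red neighbor. So she has an option $\ge0$.

We claim that whenever the token stands on a wire tile or on a tile \texttt{s}, Right has an option $\le-M$. Call a red tile \emph{open} if it lies outside the gadget rectangles and initially has no blue neighbor. Regular play turns no open tile. The open tiles of each closed coarse cell are connected and include a row of $2M+1$ tiles. Thus a path of $M$ further open tiles starts at any open tile. By Lemma~\ref{lem:threat}(c), it suffices to bring the token to an open tile by Right moves, after each of which Left has no move.

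With three exceptions, a single straight slide does this. Outside the gadgets, Right slides two tiles at a right angle to the wire, and inside them the slide is visible in Figure~\ref{fig:gadgets}. The exceptions are the tiles $(-1,0)$, $(1,0)$ and $(0,-1)$ of the first four pictures, where $(0,0)$ is the center and the token has come from the west. There Right steps down to the row $y=-1$ if necessary, slides west to $(-2,-1)$, and then slides south to the open tile $(-2,-3)$. Left has no move in between, because $(-2,0)$ has been turned. This proves the claim.

\paragraph{Behavior of the gadgets}
Suppose that the token stands on the tile just before an untouched wire. We say that the wire \emph{accepts} a test $T$ if Left has a move in the direction of the wire to a position $\ge T$. Otherwise it \emph{rejects} $T$. Acceptance depends on the current board. When we compare the input of a gadget with an output, the output is evaluated after the token has crossed the gadget.

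By Lemma~\ref{lem:threat}(a), a move that ends on a wire tile never witnesses acceptance. In particular, a wire leading to a loose end rejects every test. The same lemma shows that a wire starting at a tile \texttt{s} accepts $T$ exactly when the position at \texttt{s} is not $\le T$.

\begin{lemma}\label{lem:gadgets}
Let $T$ be a test. Statements (1)--(4) hold at the first arrival at a gadget.
\begin{enumerate}
\item[(1)] The input of a bend, a merge or a red merge accepts $T$ if and only if the output does. The input of a goal accepts $T$.
\item[(2)] The input of an AND gadget accepts $T$ if and only if both outputs do. The input of an OR gadget accepts $T$ if and only if at least one output does.
\item[(3)] Suppose that $h$ is the least integer in $[0,M]$ such that the output of a toll of length $\ell$ accepts $-h$. If $T\le-h$, then the input accepts $T$ if and only if $1-\ell-h\not\le T$.
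\item[(4)] Let $X$ be the position with the token on the center of a node gadget. The input accepts $T$ if and only if $X\ge T$ for a blue node, and if and only if $X\not\le T$ for a red node. Moreover, let $K$ and its options be tests. If the northern output rejects $K$ and accepts every $K^L$, and the southern output accepts $K$ and rejects every $K^R$, then $X=K$.
\item[(5)] After a merge has been crossed, its other input rejects $T$. After a red merge has been crossed, its other input accepts $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:threat}(b), a position at \texttt{P} is $\ge T$ exactly when none of its Right options is $\le T$.

In the first three pictures, Right's moves from \texttt{P} are the steps to the tiles \texttt{s}. Left can slide past \texttt{P} only in the third picture. For OR, these slides give the same positions as her moves along the eastern output. For the merge, they end on wire tiles. In the goal, Left moves to a position with no options. In the red merge, if Right stops on an unmarked red tile, Left can step to the adjacent \texttt{+}, which then has no red neighbor. Such a stop is therefore not $\le T$. What remains is the sequence \texttt{P}, \texttt{s}, \texttt{P}, \texttt{s} from the input to the output. This proves (1) and (2).

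At a second arrival at a merge, Left can reach only wire tiles. At a second arrival at a red merge, she reaches \texttt{P}, and Right can only move to an unmarked tile. This proves (5).

For (3), let $Z$ be the position at \texttt{s}. Then $Z\not\le-h$, and $Z\le-h+1$ if $h>0$. The position $i$ tiles before \texttt{s} is $Z_i=\{\,\mid Z_{i-1},\dots,Z_1,Z\}$, so \eqref{eq:le} gives $Z_i=1-i-h$ for $1\le i\le\ell$. Right's options at \texttt{P} are $Z,Z_1,\dots,Z_\ell$. Since $T\le-h$, we have $Z\not\le T$. Thus the input accepts $T$ exactly when $Z_\ell\not\le T$.

For (4), Left moves directly to $X$ in a blue node, and $X$ is Right's only option at \texttt{P} in a red node. In both cases the Left options of $X$ are the moves along the northern output, and its only Right option is the position at \texttt{s}. The hypotheses thus say that there is no $X^L\ge K$ and no $X^R\le K$, that every $K^L$ is at most some $X^L$, and that every $K^R$ is at least $X^R$. The last two conditions give $K^L\not\ge X$ and $K^R\not\le X$. Hence $X=K$ by \eqref{eq:le}.
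\end{proof}

An \emph{end of length $\ell$} is a toll of length $\ell$ followed by a goal. It accepts a test $T$ exactly when $1-\ell\not\le T$. In particular, it accepts an integer test $-m$ exactly when $m\ge\ell$.

\paragraph{Sensor gadgets}
A \emph{sensor} is a directed triangle formed by a merge $\mu$, an OR gadget and a red merge $\mu'$, in this order. The free input of $\mu$ is the \emph{main input}, the free output of the OR gadget is the \emph{main output}, and the free input of $\mu'$ is the \emph{query}. The sensor is \emph{used} if the token has gone from the main input to the main output, and \emph{unused} if it is untouched.

The main input of an unused sensor accepts the same tests as the main output. Indeed, Left's other choice leads through $\mu'$ back to $\mu$, which rejects by Lemma~\ref{lem:gadgets}(5). A query to a used sensor also leads to a second arrival at $\mu$. After a query to an unused sensor, Left can go around the triangle to a second arrival at $\mu'$. Hence \emph{the query accepts every test if the sensor is unused, and rejects every test if it is used.}

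\paragraph{The tree of sites}
Let $G$ be in canonical form with birthday $b$, and put $c=b+1$. We unfold $G$ into a binary tree, whose vertices we call \emph{sites}. The root is a blue node for $G$. A node for a follower $K$ of $G$ has two children.
\begin{itemize}
\item If $K$ is not an integer, the first child is the root of a binary tree of OR sites that ends in one blue node for each $K^L$. The second child is the root of a binary tree of AND sites that ends in one red node for each $K^R$. For a single option, such a tree is just the node.
\item If $K$ is an integer, both children are leaves.
\end{itemize}
Number the sites $1,\dots,n$ in breadth-first order. The parent $\pi(j)$ of site $j$ is then smaller than $j$ and nondecreasing in $j$. Let $N\ge 2c(n+1)$ and $M=2N$.

An inner site is represented by the gadget of the same name. In a node gadget, the northern output belongs to the first child. The two leaves below an integer $K$ are represented by ends of lengths $N+c$ and $N-K$, in this order.

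We use the following form $\widehat K$ of $K-N$. It is the canonical form if $K$ is an integer, and $\{\widehat{K^L}\mid\widehat{K^R}\}$ otherwise. Call a test $T$ \emph{central} if $-N-b\le T\le-N+c$. Every $\widehat K$ and every option of $\widehat K$ is a central test. For a toll with $h\le2cn$, Lemma~\ref{lem:gadgets}(3) shows that
\begin{equation}\label{eq:toll}
\text{a central test is accepted if }\ell+h\le N-c,\text{ and rejected if }\ell+h\ge N+c.
\end{equation}

\paragraph{Connecting the sites}
We place blocks $1,\dots,n$ from west to east, one for each site. Three lines run through all blocks. The \emph{lane} runs east and has a loose end. The \emph{upper line} runs west and ends in a goal. The \emph{lower line} runs west and has a loose end. All three begin at loose ends. Figure~\ref{fig:block} shows the block of an inner site $t$ with children $i$ and $k=i+1$. The block of a leaf consists of the part to the west of the sensors, with the arrow into $A_i$ leading to the leaf's end instead.

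\begin{figure}[htbp]
\begin{verbatim}
upper <-----------m<-------AND<------------------AND<--------------
                  ^         v                     v
                 toll       OR->end               OR->end
                  ^         v                     v
                 AND----->[A_i]------>site----->[A_k]---------+
                  ^                     v                     v
lane  -->AND----->OR----->[C_i]-------->m------>[C_k]-------->m--->
          v                 ^                     ^
         toll              AND->end              AND->end
          v                 ^                     ^
lower <---m<----------------OR<-------------------OR<--------------
\end{verbatim}
\caption{A block. Each \texttt{m} is a merge. The brackets are sensors, and the vertical arrows into them are their queries.}
\label{fig:block}
\end{figure}

Thus every site $j\ge2$ has two sensors $A_j$ and $C_j$, located in block $\pi(j)$. The lengths are as follows, and all of them lie in $[1,M]$.
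\[
\begin{array}{l|ll}
 & \text{toll in block }t & \text{end beside the sensor of }j\\ \hline
\text{upper line} & N-c-2ct & 2cj\\
\text{lower line} & N-c-2c(n+1-t) & 2c(n+1-j)
\end{array}
\]

Apart from these lengths, there are only five kinds of blocks, and each is a plane graph of maximum degree three. We draw each kind once on the coarse grid, with the three lines meeting its sides at fixed heights. By reflecting gadgets and inserting bends, we can match the directions of all inputs and outputs, keep the tolls horizontal, and put a bend into every connection. A toll fits into one horizontal edge of the coarse grid whatever its length. Hence the number of rows is an absolute constant $w_0$. The number of columns is $O(nN)$.

\paragraph{Correctness}
An \emph{honest route} starts at the west end of the lane and enters site $1$. Whenever it leaves a site by the output belonging to a child $j$, it follows the lane to block $j$ and enters site $j$.

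\begin{lemma}\label{lem:route}
Suppose that the token has followed an honest route to the output belonging to $j$. This output accepts a central test $T$ if and only if the input of site $j$ does, after the honest route has been continued to it.
\end{lemma}

\begin{proof}
The output leads into the lane just east of $C_j$. Suppose that the token follows the lane to a block $t>\pi(j)$, and consider the sensors in blocks $1,\dots,t-1$. Among them, $A_j$ is the used upper sensor with the largest index, and $C_j$ is the unused lane sensor with the largest index.

Entered at block $t$, the upper line accepts an integer test $-m$ exactly when $m\ge2ci$ for every used $A_i$ in those blocks. So the upper toll has $h=2cj$ and
\[
\ell+h=N-c+2c(j-t).
\]
The lower line accepts $-m$ exactly when $m\ge2c(n+1-i)$ for some unused $C_i$ in those blocks. So the lower toll has $h=2c(n+1-j)$ and
\[
\ell+h=N-c+2c(t-j).
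\]
By \eqref{eq:toll}, the upper toll accepts $T$ exactly when $j\le t$, and the lower toll does so exactly when $t\le j$.

Let $L_t$ state that the lane entering block $t$ accepts $T$, and let $S_t$ state that the input of site $t$ accepts $T$. Then $L_{n+1}$ is false, and for $\pi(j)<t\le n$,
\[
L_t\iff (t\le j)\wedge\bigl(((j\le t)\wedge S_t)\vee L_{t+1}\bigr).
\]
Hence $L_{j+1}$ is false, and $L_{\pi(j)+1},\dots,L_j$ are all equivalent to $S_j$.
\end{proof}

We now show by induction that the position at the center of a node for $K$, reached by the honest route, equals $\widehat K$. Let $T$ be a central test. If $K$ is not an integer, then by Lemmas~\ref{lem:gadgets} and~\ref{lem:route} and the induction hypothesis, the northern output accepts $T$ exactly when some $\widehat{K^L}\ge T$. Likewise, the southern output accepts $T$ exactly when no $\widehat{K^R}\le T$. If $K$ is an integer, then $\widehat K=\{\,\mid K-N+1\}$. In that case the northern output rejects $T$, and the southern output accepts $T$ exactly when $K-N+1\not\le T$. In both cases Lemma~\ref{lem:gadgets}(4) gives the value $\widehat K$.

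The position at the center of site $1$ therefore has value $G-N$. This completes the proof of Theorem~\ref{thm:two}. \qed

\section{Non-universality on a strip with one token}

Put $a_0=0$. For $v\ge1$, define
\[
z_{v,v}=0,\qquad z_{j,v}=\{z_{j+1,v}\mid a_j\}\quad(0\le j<v),\qquad a_v=\{0\mid z_{0,v}\}.
\]
These games are all-small. For example, $a_1={\uparrow}$ and $a_2=\{0\mid\{{\Uparrow}{*}\mid0\}\}$.

\begin{theorem}\label{thm:one}
For every $w$, there are only finitely many $v$ such that $a_v$ is the value of a one-token position of \TT{} with $w$ rows.
\end{theorem}

The proof compares positions with all members of
\[
F=\{a_v: v\ge0\}\cup\{z_{j,v}:0\le j<v\},
\]
a set that is closed under taking options. To build $a_v$, one must keep a partial result while $a_{v-1},\dots,a_0$ are supplied one after another. We first show that, as a consequence, a computation with boundedly many registers produces only boundedly many patterns of comparison with $F$. We then show that a strip can be evaluated by such computations, although the token may move back and forth.

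\paragraph{The order on $F$}

\begin{lemma}\label{lem:order}
The following hold.
\begin{enumerate}
\item[(i)] $a_0<a_1<a_2<\cdots$.
\item[(ii)] $z_{j,v}<z_{j,v+1}$ for $0\le j<v$.
\item[(iii)] $a_{j-1}\le z_{j,v}$ for $1\le j<v$.
\item[(iv)] $z_{j,v}\le z_{j',v'}$ for $j<v$ and $j+2\le j'<v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $a_0<a_1$. Assume that $a_0<\dots<a_v$, where $v\ge1$.

Let $1\le j<u\le v+1$. By downward induction on $j$, we may assume that $z_{j+1,u}\ge0$, so $z_{j,u}\not\le0$. The only possible Left option of $a_{j-1}$ is $0$, and $a_j\not\le a_{j-1}$. Thus \eqref{eq:le} gives $a_{j-1}\le z_{j,u}$. In particular, $z_{v,v}=0<z_{v,v+1}$.

Next suppose that $j<v$ and $z_{j+1,v}<z_{j+1,v+1}$. Then $z_{j,v}\le z_{j,v+1}$ by monotonicity. We have $a_{j+1}\not\le z_{j,v}$, because $z_{j,v}$ has the Right option $a_j\le a_{j+1}$. Hence \eqref{eq:le} gives $z_{j,v}\le z_{j+1,v+1}$. The latter game is a Left option of $z_{j,v+1}$, so $z_{j,v}<z_{j,v+1}$. By downward induction, this holds for all $j<v$.

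It follows that $a_v\le a_{v+1}$. We have $z_{1,v}\not\ge a_{v+1}$, since $z_{1,v}$ either is $0$ or has the Right option $a_1\le a_{v+1}$. Together with $z_{0,v+1}\not\le z_{0,v}$, this gives $z_{0,v}\le a_{v+1}$. As $z_{0,v}$ is a Right option of $a_v$, we get $a_v<a_{v+1}$. This proves (i)--(iii).

For (iv), we have $a_{j'}\not\le z_{j,v}$ because $a_j\le a_{j'}$. It remains to see that $z_{j+1,v}\not\ge z_{j',v'}$. If $j+1=v$, this is the relation $z_{j',v'}\not\le0$ shown above. Otherwise $z_{j+1,v}$ has the Right option $a_{j+1}\le a_{j'-1}\le z_{j',v'}$.
\end{proof}

Let $D$ be the family of downward closed subsets of $F$. For a game $X$, put
\[
U(X)=\{H\in F: H\le X\},\qquad V(X)=\{H\in F: X\not\le H\}.
\]
Both sets belong to $D$. With $p=\bigcup U(X^L)$ and $q=\bigcap V(X^R)$, rule \eqref{eq:le} says that $U=U(X)$ and $V=V(X)$ satisfy
\begin{equation}\label{eq:UV}
\begin{aligned}
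H\in U&\iff H\in q\text{ and every }H^L\in V,\\
H\in V&\iff H\in p\text{ or some }H^R\in U.
\end{aligned}
\end{equation}
For arbitrary $p,q\in D$, let $U(p,q)$ and $V(p,q)$ be the sets defined by this recursion. They also belong to $D$. Indeed, on any finite $F_0\subseteq F$ closed under options, they agree with $U(X)$ and $V(X)$ for the game $X=\{p\cap F_0\mid F_0\setminus q\}$.

A \emph{term operation} is a function on tuples from $D$ that is composed of the binary operations $\cup,\cap,U,V$ and the constants $\emptyset,F$.

\paragraph{Computations with few registers}
A \emph{program} acts on registers that hold members of $D$. Each instruction overwrites one register with a constant, with a copy of a register, or with the result of one of the four operations applied to two registers.

\begin{lemma}\label{lem:registers}
For every $W$ there is a number $s(W)$ such that, for any initial contents of $W$ registers, all programs on these registers together produce at most $s(W)$ different sets.
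\end{lemma}

\begin{proof}
Call $\{z_{j,v}:v>j\}$ \emph{chain $j$}. For $p\in D$, put
\[
\kappa(p)=\sup\{v:a_v\in p\},\qquad \eta(p)=\sup\{j:z_{j,j+1}\in p\},
\]
where $\sup\emptyset=-1$ and the value $\infty$ is allowed. The game $z_{j,j+1}=\{0\mid a_j\}$ is nondecreasing in $j$, so $p$ meets chain $j$ exactly when $j\le\eta(p)$. A \emph{mark} of $p$ is a pair $(j,v)$ with $j<v$, $z_{j,v}\in p$ and $z_{j,v+1}\notin p$. By Lemma~\ref{lem:order}, the set $p$ has at most two marks, and it is determined by $\kappa(p)$, $\eta(p)$ and its marks.

A union or intersection inherits its $\kappa$, its $\eta$ and each of its marks from one of its arguments. We examine $U=U(p,q)$ and $V=V(p,q)$.

Suppose that $0\notin p$. Then $p$ is contained in chain $0$, by (i) and (iii). Now \eqref{eq:UV} shows in turn that $0\notin V$, that $a_v\notin U$ for $v\ge1$, that $V$ misses every chain $j\ge1$, and that $U\subseteq\{0\}$. Thus $V$ is either $p$ or all of chain $0$.

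Suppose that $0\in p$. Then $0\in V$, and \eqref{eq:UV} becomes
\begin{align*}
a_v\in U&\iff a_v\in q,\\
z_{j,v}\in V&\iff z_{j,v}\in p\ \text{ or }\ j\le\kappa(q),\\
z_{j,v}\in U&\iff z_{j,v}\in q\ \text{ and }\ \bigl(v=j+1\text{ or }z_{j+1,v}\in p\text{ or }j+1\le\kappa(q)\bigr),\\
a_v\in V&\iff a_v\in p\ \text{ or }\ z_{0,v}\in U\qquad(v\ge1).
\end{align*}
So $\kappa(U)=\kappa(q)$, $\eta(U)=\eta(q)$ and $\eta(V)=\max(\eta(p),\kappa(q))$. Every mark of $V$ is a mark of $p$. The value $\kappa(V)$ is $\kappa(p)$, or $\infty$, or a number $v$ such that $(0,v)$ is a mark of $U$.

Finally, let $(j,v)$ be a mark of $U$ that is not a mark of $q$. Then $z_{j,v+1}\in q\setminus U$, which gives $z_{j+1,v+1}\notin p$ and $\kappa(q)\le j$. Since $z_{j,v}\in U$, either $v=j+1$ or $(j+1,v)$ is a mark of $p$. Since $z_{j,v}\in q$, part (iii) gives $\kappa(q)\ge j-1$.

We summarize these facts as a pebble game, in the spirit of~\cite{PH}. Add a spare register, initially empty, and write $U(p,q)$ into it before each computation of $V(p,q)$. Call $\kappa(p)$ the \emph{key} of $p$ if $1\le\kappa(p)<\infty$. The \emph{items} present at a given time are the keys and marks of the registers. There are at most $m=3(W+1)$ of them. The key $v$ and the marks $(j,v)$ are said to have \emph{index} $v$. An item that is absent can appear at the next time only under the following conditions.
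\begin{itemize}
\item The key $v$ requires the mark $(0,v)$.
\item The mark $(j,v)$ requires the mark $(j+1,v)$, unless $j=v-1$. If $j\ge2$, it also requires one of the keys $j-1$ and $j$.
\end{itemize}

Say that $v$ is \emph{made} during a time interval $I$ if no item of index $v$ is present at the start of $I$, but the key $v$ is present at some time in $I$. We claim that if $v>d(2m+4)$ is made during $I$, then at some time in $I$ there are items with $d+1$ different indices, all at most $v$.

This is clear for $d=0$. For $d\ge1$, trace the key $v$ back through the marks $(0,v),(1,v),\dots,(v-1,v)$. We obtain an interval $I'\subseteq I$ throughout which an item of index $v$ is present. For each $j$ with $2\le j\le v-2$, one of the keys $j-1$ and $j$ is present at some time in $I'$. Taking $j=v-2,v-4,\dots,v-2(m+1)$ gives $m+1$ different keys. At most $m$ indices are present at the start of $I'$, so one of these keys, say $v'$, is made during $I'$. We have
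\[
v>v'\ge v-2m-3>(d-1)(2m+4).
\]
Apply the induction hypothesis to $v'$ and $I'$, and add the item of index $v$. This proves the claim.

Taking $d=m$, we see that no number above $m(2m+4)$ is ever made. Let $J$ consist of $-1,0,\dots,m(2m+4)$ and $\infty$, together with the values of $\kappa$ and $\eta$ and the coordinates of the marks in the initial registers. The size of $J$ is bounded in terms of $W$. Every value of $\kappa$ that ever occurs lies in $J$, and hence so does every value of $\eta$. By the rule for marks, the coordinates of every mark lie in $J\cup(J+1)\cup(J+2)$. This bounds the number of sets produced.
\end{proof}

\begin{lemma}\label{lem:monoid}
Let $\Phi$ be a finite set of maps $D^W\to D^W$ whose coordinates are term operations. Then the compositions of members of $\Phi$ form a finite set.
\end{lemma}

\begin{proof}
A fixed number $W'$ of registers suffices to evaluate each member of $\Phi$, and therefore any sequence of them. By Lemma~\ref{lem:registers}, the orbit of each $x\in D^W$ has at most $s(W')^W$ points. View an orbit as a directed graph with root $x$ and with edges labeled by $\Phi$. There are finitely many such graphs up to isomorphism. If two words over $\Phi$ lead from the root to the same vertex in each of these graphs, they define the same map on $D^W$.
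\end{proof}

\paragraph{Evaluating a strip}
Fix the number $w$ of rows, and regard all cells outside the board as black. We split moves into unit steps. A \emph{state} $(\mathcal B,\gamma,d,P)$ consists of a board $\mathcal B$, a cell $\gamma$, a direction $d$ and a player $P$. It describes an attempt by $P$ to slide the token into $\gamma$ in direction $d$. Consider the positions $X$ in which this slide can end, at $\gamma$ or beyond. The \emph{signal} of the state is $\bigcup U(X)$ if $P$ is Left, and $\bigcap V(X)$ if $P$ is Right.

If $\gamma$ does not have the color of $P$, the signal is the constant $\emptyset$ or $F$, respectively. Otherwise, let $\mathcal B'$ be $\mathcal B$ with $\gamma$ turned, and put
\[
p=\bigcup_{d'}\sig(\mathcal B',\gamma+d',d',\text{Left}),\qquad
q=\bigcap_{d'}\sig(\mathcal B',\gamma+d',d',\text{Right}).
\]
Then
\begin{equation}\label{eq:step}
\begin{aligned}
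\sig(\mathcal B,\gamma,d,\text{Left})&=U(p,q)\cup\sig(\mathcal B',\gamma+d,d,\text{Left}),\\
\sig(\mathcal B,\gamma,d,\text{Right})&=V(p,q)\cap\sig(\mathcal B',\gamma+d,d,\text{Right}).
\end{aligned}
\end{equation}

A \emph{segment} is a nonempty sequence of columns. It is a \emph{$k$-segment} if each column has at most $k$ face-up tiles. A \emph{context} $(x,y)$ is a pair of possibly empty sequences of columns, and it completes a segment $u$ to the board $xuy$. A state on this board is \emph{outer} if its cell is not in a column of $u$. We identify an outer state by its location relative to $x$ or $y$.

Two segments are \emph{equivalent} if they give the same signal to every outer state in every context. An \emph{entry} of $u$ is a state that steps into $u$ from the west or the east, and an \emph{exit} is a state that steps out of $u$ to the west or the east. Each is specified by a side, a row and a player. Exits are outer. So in a given context, the signal $Y_{\sigma,e}$ of an exit $e$ depends only on the equivalence class $\sigma$ of the segment. A \emph{reduction} of $u$ is a segment obtained by turning some face-up tiles of $u$, at least one of which is in its first or last column.

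\begin{lemma}\label{lem:classes}
For each $k\le w$, the following hold.
\begin{enumerate}
\item[(a)] The $k$-segments fall into finitely many equivalence classes.
\item[(b)] There is a finite set $\Omega_k$ of term operations in the variables $Y_{\sigma,e}$ with the following property. For every $k$-segment $u$ and every entry of $u$, some $f\in\Omega_k$ gives the signal of that entry in all contexts. This $f$ depends only on variables whose class contains a reduction of $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. For fixed $k$, we prove both statements for the $k$-segments with at most $\beta$ face-up tiles in their first and last columns together, by induction on $\beta\le2w$.

At each stage, (b) implies (a). Indeed, if two segments receive the same operation at every entry, their entries have the same signals in every context. For an outer state, the states on the right of \eqref{eq:step} are outer states or entries. Induction on the number of face-up tiles in the context then shows that the segments are equivalent.

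If $k=0$ or $\beta=0$, all entries have constant signals. So let $k,\beta\ge1$. Let $Y$ be the tuple of all $Y_{\sigma,e}$ for which $\sigma$ contains a $k$-segment with fewer than $\beta$ face-up tiles in its first and last columns. This tuple is finite by the inner induction hypothesis. Let $u=c_1\cdots c_n$ be a segment of the current stage, placed in a context $(x,y)$. The variables of all reductions of $u$ occur in $Y$. By symmetry, we consider an entry from the west.

An \emph{$i$-remnant} is a $(k-1)$-segment obtained from $c_1\cdots c_i$ by turning face-up tiles, at least one of them in $c_1$. The point of this definition is that the token cannot cross a column without turning one of its tiles. For a class $\sigma$ of $(k-1)$-segments and an eastern exit $e$, define $R_i(\sigma,e)$ as follows. If $\sigma$ contains an $i$-remnant, it is the signal of $e$ for this remnant in the context $(x,c_{i+1}\cdots c_ny)$. Otherwise it is $\emptyset$. By the outer induction hypothesis, $R_i$ is a finite tuple whose index set does not depend on $u$ or $i$. Each coordinate of $R_n$ is $\emptyset$ or a coordinate of $Y$.

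For $i<n$, we express $R_i$ in terms of $R_{i+1}$ and $Y$. Choose an $i$-remnant and an eastern exit. This state steps into $c_{i+1}$, so its signal is a constant or is given by \eqref{eq:step}. We keep expanding the states that arise. In each of them, $u$ has become $r\,c'\,c_{i+2}\cdots c_n$, where $r$ is an $i$-remnant and $c'$ is $c_{i+1}$ with at least one tile turned. There are three cases.
\begin{itemize}
\item The cell is in the column of $c'$. The signal is a constant, or we apply \eqref{eq:step} again.
\item The state steps east from $c'$. Since $rc'$ is an $(i+1)$-remnant, the signal is a coordinate of $R_{i+1}$.
\item The state steps west from $c'$. It is an entry of $r$, and we apply the operation from $\Omega_{k-1}$. Its arguments are exits of reductions of $r$, which are again $i$-remnants. A western exit leaves a reduction of $u$, so its signal is a coordinate of $Y$. An eastern exit falls under the first case.
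\end{itemize}
Each use of \eqref{eq:step} turns a tile of $c_{i+1}$. Thus a branch of the expansion contains at most $k$ such uses, each followed by at most one operation from $\Omega_{k-1}$. Only finitely many terms can arise in this way, and the expansion does not depend on the context. Hence $(R_i,Y)$ is the image of $(R_{i+1},Y)$ under a member of a finite set $\Phi$ of maps. The coordinates of these maps are term operations, and $\Phi$ depends only on $w$, $k$ and $\beta$.

The same expansion in the column $c_1$, with no remnant to its west, expresses the signal of the entry as one of finitely many terms in $(R_1,Y)$. By Lemma~\ref{lem:monoid}, there are finitely many possibilities for the composition that takes $(R_n,Y)$ to $(R_1,Y)$, however large $n$ is. So the signal is given by one of finitely many term operations in $Y$. Only variables of reductions of $u$ were used. This proves (b).
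\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $X$ be a one-token position with $w$ rows. After adding black columns, write its board as $u\,t\,u'$, where $t$ consists of three columns with the token in the middle one. The pair $(U(X),V(X))$ is determined by the signals of the eight states that step away from the token. These states are outer for both $u$ and $u'$. So the pair depends only on $t$, the row of the token, and the classes of $u$ and $u'$. By Lemma~\ref{lem:classes} with $k=w$, it takes only finitely many values. On the other hand, the sets $U(a_v)$ are pairwise different by Lemma~\ref{lem:order}(i).
\end{proof}

Isolated tokens do not change a value, so the two theorems settle every number of tokens.

\begin{corollary}\label{cor:tokens}
Let $k\ge1$. \TT{} with $k$ tokens is universal on some strip if and only if $k\ge2$.
\end{corollary}

The next corollary bears on the question of~\cite{Y}. Its algorithmic part is the analogue for \TT{} of Bodlaender's theorem~\cite{B}.

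\begin{corollary}
One-token \TT{} with $w_0$ rows realizes every game value up to an integer, and its winner can be determined in linear time.
\end{corollary}

\begin{proof}
The first part is Theorem~\ref{thm:two}. For the second, replace $F$ by $\{0\}$, so that $(U(X),V(X))$ records the outcome of $X$. Then $D$ is finite, Lemma~\ref{lem:monoid} is trivial, and Lemma~\ref{lem:classes} holds with the same proof. Equivalence is preserved under concatenation by its definition. Thus a fixed finite table computes the classes of $u$ and $u'$ one column at a time, and another gives the outcome.
\end{proof}

Finally, we consider the two other board games of~\cite{S23}. In both, a token slides in a straight line and may not enter a visited cell. In \textsc{Beyond the Door}, each step passes a door whose near side must have the mover's color. In \textsc{Go on Lattice}, each step follows an edge of the mover's color, and a dotted edge takes the opponent's color when a player moves to one of its ends.

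\begin{corollary}
Corollary~\ref{cor:tokens} also holds for \textsc{Go on Lattice} and \textsc{Beyond the Door}.
\end{corollary}

\begin{proof}
The reductions in~\cite[Theorems 5 and 6]{S23} convert a position of \TT{} into a position of either game with the same dimensions, the same number of tokens and an isomorphic game tree. This transfers Theorem~\ref{thm:two}.

The proof of Theorem~\ref{thm:one} uses only the following features of the rules. There are finitely many kinds of cells and of steps. These kinds determine whether a signal is a constant or one of finitely many terms in the signals of neighboring steps, on the board where the entered cell has become unusable. In both games, label each unvisited cell with the four doors or edges leading into it, and treat visited cells as black. For \textsc{Go on Lattice}, add one bit to each state to say whether a dotted edge may be used. With one token, this is so exactly on the first step of a move by the opponent of the last mover. The required features then hold, and the proof applies.
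\end{proof}

\end{document}
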